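\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\usepackage[margin=1.08in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\FW}{FW}

\title{How Many Extra Subproblems Does It Take\\ to Accelerate Norm-Free Frank Wolfe?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ${\cal O}(LD^2/k)$ guarantee of Frank Wolfe (FW) and ExtraFW holds in every norm at once. Conditional gradient sliding obtains ${\cal O}(LD^2/k^2)$ from $k$ gradients and ${\cal O}(k^2)$ linear subproblems, but it must be given the Euclidean norm that defines the smoothness $L$ and the diameter $D$. We ask how many subproblems acceleration takes when this norm is not given, and the constraint set in $\R^d$ is seen only through the subproblems. For deterministic methods with a budget of $M$ subproblems, $d^8\le M\le\exp(d^{2/3})$, we locate the onset of acceleration up to constant factors. The worst-case error is $\Omega(LD^2/k)$ for all $k\le d/\sqrt{\ln M}$, even for a convex quadratic over a strictly convex set with an active constraint. Conversely, for objectives that are convex and smooth on $\R^d$, a parameter-free method attains ${\cal O}\big(\frac{d}{\sqrt{\ln M}}\frac{LD^2}{k^2}\big)$ for $k\le d$. The restriction to deterministic methods is necessary: polynomially many randomly perturbed subproblems give an expected error of ${\cal O}(d^{2/3}LD^2/k^2)$.
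\end{abstract}

\section{Introduction}

Consider the problem
\begin{align}\label{eq.prob}
\min_{x\in\X} f(x)
\end{align}
with $f$ smooth and convex, $\X\subset\R^d$ convex and compact, and a minimizer $x^*$. The Frank Wolfe (FW) algorithm \cite{fw,jaggi} spends one gradient and one linear subproblem over $\X$ per iteration, and has error ${\cal O}(LD^2/k)$ after $k$ iterations. Li, Wang, Giannakis and Zhao \cite{extrafw} add a second gradient and a second subproblem. Their algorithm, ExtraFW, keeps the general rate and improves it to ${\cal O}(1/k^2)$ on certain active norm balls, without using any problem dependent parameter.

The general rate is optimal if one counts subproblems \cite{jaggi,lan}. However, FW is typically chosen because its subproblems are cheap. It is then natural to continue along the route of \cite{extrafw} and solve many extra subproblems per gradient. Existing results do not say how far this route leads.

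\textit{Acceleration in a given norm.} Conditional gradient sliding (CGS) \cite{cgs} has error ${\cal O}(LD^2/k^2)$ after $k$ gradients and ${\cal O}(k^2)$ subproblems. Averaging perturbed subproblems is another way to accelerate \cite{dubois}. Besides $L$ and $D$, these methods rely on the Euclidean norm in which the two constants are measured. FW and ExtraFW do not. Their guarantee holds for the best norm, and is unaffected by a poor choice of coordinates.

\textit{Acceleration with less knowledge of the norm.} The affine invariant method of d'Aspremont, Guzm\'an and Jaggi \cite{agj} is the closest to our question. It loses a regularity constant that can be as large as $d$, and it needs a prox function built from a full description of $\X$. Other accelerated methods adapt to a list of given norms \cite{radiant}, or to structured preconditioners such as diagonal ones \cite{kovalev}.

\textit{Lower bounds.} The bounds of \cite{jaggi,lan}, and recent ones for curved sets \cite{grimmer,pokutta}, decay polynomially with the number of subproblems. They therefore say little when subproblems are plentiful. Guzm\'an and Nemirovski \cite{gn} count gradients, and show that $1/k$ is optimal up to a logarithm on the $\ell_\infty$ ball. Their smoothness is measured in $\ell_\infty$, so the obstruction also applies to methods that know the norm. It does not address problems that CGS can accelerate in the right coordinates.

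We study exactly those problems, with separate budgets of $k$ gradients and $M$ subproblems. A method is called \textit{norm-free} if it is not told the Euclidean norm. The results are the following.

\begin{itemize}
\item Every deterministic norm-free method has worst-case error at least $\frac{LD^2}{256(k+1)}$ once $d\ge8\sqrt{kh(k+h)}$, where $h=\ln(4M)$. In particular, for $k\ge d^{2/3}$, going below this error takes more than $\frac14\exp\big(\frac{d^2}{128k^2}\big)$ subproblems.
\item The dependence on $M$ is tight for $d^8\le M\le\exp(d^{2/3})$. A deterministic parameter-free method attains ${\cal O}\big(\frac{d}{\sqrt{\ln M}}\frac{LD^2}{k^2}\big)$ for $k\le d$. Acceleration thus starts at $k=\Theta(d/\sqrt{\ln M})$, with no logarithmic gap.
\item A randomized parameter-free method attains ${\cal O}(d^{2/3}LD^2/k^2)$ in expectation with ${\cal O}(d^2\ln d+k^3)$ subproblems. For $k\approx d^\alpha$ with $\frac23<\alpha<1$, randomization therefore lowers the number of subproblems needed to beat FW from $\exp(\Omega(d^{2-2\alpha}))$ to a polynomial.
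\end{itemize}

\textbf{Notation.} $\|\cdot\|$ is the standard Euclidean norm and $\B$ is its closed unit ball; balls and orthogonality always refer to this norm. For $H\succeq0$ we write $\|x\|_H^2=x^\top Hx$. Constants in ${\cal O}$, $\Omega$ and $\Theta$ are universal, and $d\ge2$.

\section{Preliminaries}

This section fixes the problem class and the oracle model. An instance consists of $f$, $\X$, a point $x_0\in\X$, and a matrix $Q\succ0$ for which the following hold.

\begin{assumption}\label{as.1}
(Smooth Convex Objective.) The function $f:\R^d\to\R$ is convex, and $\|\nabla f(x)-\nabla f(y)\|_{Q^{-1}}\le L\|x-y\|_Q$ for all $x,y\in\R^d$.
\end{assumption}
\begin{assumption}\label{as.2}
(Constraint Set.) The set $\X$ is convex and compact with nonempty interior, and $\|x-y\|_Q\le D$ for all $x,y\in\X$.
\end{assumption}
The faster rates of \cite{extrafw} use one more condition. Our hard instance satisfies it, and our algorithms do not need it.
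\begin{assumption}\label{as.3}
(Active Constraint.) $\|\nabla f(x^*)\|_{Q^{-1}}\ge G>0$.
\end{assumption}

\begin{definition}
(Oracles.) The first-order oracle (FO) maps $x\in\R^d$ to $(f(x),\nabla f(x))$. The linear minimization oracle (LMO) maps $g\ne0$ to a minimizer of $\ip gx$ over $\X$, and maps $0$ to $x_0$.
\end{definition}
\begin{definition}
(Norm-Free Method.) A norm-free method with budgets $(k,M)$ receives $d$ and $x_0$, makes at most $k$ FO calls and $M$ LMO calls in any order, and returns a point of $\X$. It may perform arbitrary computations between calls. It has no other access to $f$ or $\X$, and it does not receive $Q$.
\end{definition}

The run of such a method does not depend on $Q$, so its guarantee holds for all admissible $Q$ simultaneously. No span or convex hull restriction is imposed. In the lower bound the method may also be told the numbers $L$, $D$ and $G$. Our algorithms use neither these numbers nor function values, and they evaluate gradients only in $\X$. They are thus parameter-free in the sense of \cite{extrafw}.

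\textbf{FW and ExtraFW recap.} FW is norm-free with budgets $(k,k)$ and has error at most $\frac{2LD^2}{k+2}$ \cite{jaggi}. ExtraFW feeds the LMO a weighted average of gradients whose newest term is a prediction. It then replaces the prediction by the true gradient and calls the LMO again. Repeating this correction any number of times, or running CGS in a metric computed from the oracle answers, still gives a norm-free method.

\section{The Limit of Extra Subproblems}\label{sec.lb}

This section constructs a hard instance for a given deterministic method.

\subsection{Instance Design}

Fix $L,D,G>0$ and integers $k,M\ge1$ with $d\ge4(k+1)$. Put $x_0=0$, $N=k+1$, $n=\lceil d/2\rceil$, $h=\ln(4M)$, and
\begin{align}\label{eq.const}
r^2=\frac{2Nh}{n},\quad \kappa^2=\frac{r^2(2N+4h)}{n},\quad \epsilon=\frac1{8M},\quad \gamma=\frac1{4N^{3/2}},\quad \mu=\frac{LD^2}{16(1+\kappa)^2}.
\end{align}
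We may assume that the method makes exactly $k$ FO calls $y_1,\dots,y_k$, and we treat its output as a last FO call $y_N$. On histories that match no instance, extend the method arbitrarily within its budgets.

\textbf{The objective.} We use the classical quadratic chain \cite{ny,nesterov} with a small linear term,
\begin{align}\label{eq.f}
f(x)=\mu\Big[\frac12\big(1-\ip{q_1}x\big)^2+\frac12\sum_{j=2}^N\ip{q_{j-1}-q_j}x^2+\gamma\ip ex\Big].
\end{align}
Here $e$ is a fixed unit vector and the $q_j$ are chosen during the run. At the FO call $y_t$, take $n$ orthonormal vectors $e_1,\dots,e_n$ orthogonal to $e,q_1,\dots,q_{t-1},y_1,\dots,y_t$. They exist because $d-2N\ge n$. Set $q_t=n^{-1/2}\sum_i\pm e_i$ with fresh uniform signs. Since $\ip{q_j}{y_t}=0$ for all $j\ge t$, the value and gradient of \eqref{eq.f} at $y_t$ do not depend on the later $q_j$, and the call can be answered.

The Hessian of $f$ is $\mu F$, where $F=q_1q_1^\top+\sum_{j\ge2}(q_{j-1}-q_j)(q_{j-1}-q_j)^\top$. The points $p_t=q_1+\dots+q_t$, with $p_0=0$, satisfy
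\begin{align}\label{eq.F}
\|p_t\|^2=t,\qquad \|p_t\|_F^2\le2,\qquad\text{and}\qquad \|w\|_F^2\le4\sum_{j=1}^N\ip{q_j}w^2\quad\forall w.
\end{align}
The path $p_0,\dots,p_N$ leads to a minimizer of the quadratic part of $f$. It is long in the standard norm but has bounded diameter in $\|\cdot\|_F$. We need a set that contains this path, has small diameter in $\|\cdot\|_F$, and whose LMO reveals nothing about the future $q_j$.

\textbf{The constraint set.} We hide the rest of the path behind a disc centered at its current end. Answering oracle calls as a ball would is the idea behind the deterministic lower bounds for volume and radii \cite{elekes,bf,brieden}. Here the disc has to move $k$ times, and later answers must not contradict earlier ones. Shrinking the disc at every move would accumulate $k$ losses. The next lemma lets its radius stay fixed.

\begin{lemma}\label{lem.call}
Let $O\subseteq\sqrt N\B$ be an intersection of finitely many closed balls, let $C$ be convex and compact with $0\in O\cap C$, and let $g\neq0$. Then there are a point $v\in O\cap(C+\epsilon\B)$, a vector $a$, and a closed ball $B\ni v$ such that
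\begin{itemize}
\item[(i)] $v$ is the unique minimizer of $\ip gx$ over $O\cap B$;
\item[(ii)] $B$ contains every $x\in\sqrt N\B$ with $\ip ax\le\max_{y\in C}\ip ay$.
\end{itemize}
\end{lemma}

Start from $O_0=\sqrt N\B$. Suppose the $i$th nonzero LMO input $g_i$ arrives after $t=t(i)$ FO calls. Let $\Pi_t$ be the orthogonal projector onto $\{q_1,\dots,q_t\}^\perp$, and define
\begin{align*}
K_t=\{w:\ \Pi_tw=w,\ \|w\|\le r\},\qquad C_i=\conv\big(\{p_0,\dots,p_t,v_1,\dots,v_{i-1}\}\cup(p_t+K_t)\big).
\end{align*}
Apply Lemma \ref{lem.call} to $(O_{i-1},C_i,g_i)$ to get $(v_i,a_i,B_i)$. Answer with $v_i$, and set $O_i=O_{i-1}\cap B_i$. By (ii) we have $0\in O_i$, so the procedure can continue. Since $v_i\in C_i+\epsilon\B$ and $K_t$ is convex, we can also record a single $w_i\in K_t$ with
\begin{align}\label{eq.w}
v_i\in\conv\{p_0,\dots,p_t,v_1,\dots,v_{i-1},p_t+w_i\}+\epsilon\B.
\end{align}

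\subsection{The Lower Bound}

Each subproblem leaves two vectors, $a_i$ and $w_i$, that the rest of the path has to respect. Random signs handle all of them together.

\begin{lemma}\label{lem.signs}
For some outcome of the signs, every LMO call $i$ satisfies, with $t=t(i)$,
\begin{align}\label{eq.good}
\ip{a_i}{p_j-p_t}\le r\|\Pi_ta_i\|\quad\forall j>t,\qquad\text{and}\qquad\sum_{j=1}^N\ip{q_j}{w_i}^2\le\kappa^2.
\end{align}
\end{lemma}

Fix this outcome, and let $O$ be the last of the sets $O_i$. With $\eta=\min\{\frac1{16N},\frac{\gamma^2\mu L}{G^2}\}$, define
\begin{align}\label{eq.X}
Q=\frac\mu L(F+\eta I),\qquad \X=O\cap\{x:\|x\|_Q\le D/2\}.
\end{align}

\begin{lemma}\label{lem.valid}
The set $\X$ is strictly convex and contains $p_0,\dots,p_N$. Each $v_i$ is the unique minimizer of $\ip{g_i}x$ over $\X$. Moreover, \eqref{eq.f} and \eqref{eq.X} satisfy Assumptions \ref{as.1}--\ref{as.3}.
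\end{lemma}

Hence the simulated run is the true run on one fixed instance. Its output is orthogonal to $q_N$, which yields the main result.

\begin{theorem}\label{thm.lb}
Let $k,M\ge1$, $d\ge4(k+1)$, $h=\ln(4M)$ and $L,D,G>0$. For every deterministic norm-free method with budgets $(k,M)$, there is an instance satisfying Assumptions \ref{as.1}--\ref{as.3}, with $f$ quadratic and $\X$ strictly convex, on which the output $\hat x$ obeys
\begin{align*}
f(\hat x)-f(x^*)\ge\frac{LD^2}{128(k+1)}\Big(1+\frac{64kh(k+h)}{d^2}\Big)^{-1}.
\end{align*}
In particular, the error is at least $\frac{LD^2}{256(k+1)}$ if $d\ge8\sqrt{kh(k+h)}$. This condition holds whenever $k\ge d^{2/3}$ and $4M\le\exp\big(\frac{d^2}{128k^2}\big)$.
\end{theorem}

With polynomially many subproblems, the general rate of FW and ExtraFW is thus optimal in the number of \textit{gradients}, among deterministic norm-free methods, already in dimension ${\cal O}(k\sqrt{\ln k})$. If the iterates of the method commute with linear changes of variables, as those of ExtraFW do, then the map $x\mapsto Q^{1/2}x$ gives the same bound in the standard Euclidean norm.

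\textbf{Active constraints and unique subproblem solutions.} It is suggested in \cite[Section 3.3]{extrafw} that these two properties should allow acceleration beyond the norm balls treated there. Our instance has both, with $G/(LD)$ as large as desired. They therefore cannot give a bound $TLD^2/k^2$ with $T$ depending only on $L$, $D$ and $G$. The instance depends on $k$, so this does not exclude faster asymptotic rates with set dependent constants.

\section{Acceleration with Extra Subproblems}\label{sec.ub}

This section shows that the dependence on $M$ in Theorem \ref{thm.lb} is tight in the range stated above, and that the theorem fails for randomized methods. Our concern is oracle counts; both algorithms also use $d\times d$ linear algebra.

\subsection{Algorithm Design}

Two subproblems give the vector $z(g)=\LMO(-g)-\LMO(g)$ and the width $\omega(g)=\ip g{z(g)}=\max_{z\in\X-\X}\ip gz$.

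\textbf{Rounding.} Before any gradient is used, Alg.~\ref{alg.round} fits an ellipsoid to $\X-\X$. It is Khachiyan's scheme \cite{khachiyan} with the initialization of \cite{ky}, except that long vectors are sought only along a test set ${\cal T}$ of unit vectors. We use two test sets.
\begin{itemize}
\item[(D)] Given an integer $1\le b\le d$, split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. In each block take a $\frac12$-net of the unit sphere with at most $5^b$ points, and let ${\cal T}$ be their union. Such nets are standard in approximating radii \cite{brieden}.
\item[(R)] Let ${\cal T}$ consist of the $d$ coordinate vectors and $\lceil33\ln d\rceil$ independent uniform unit vectors, drawn afresh in each round.
\end{itemize}

\begin{algorithm}[t]
\caption{Rounding}\label{alg.round}
\begin{algorithmic}[1]
\State For $i=1,\dots,d$, pick $c_i\ne0$ orthogonal to $z_1,\dots,z_{i-1}$ and set $z_i=z(c_i)$
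\State $A=\frac1d\sum_iz_iz_i^\top$
\While{some $\theta\in{\cal T}$ has $\omega(A^{-1/2}\theta)>\sqrt{5d}$}
\State $z=z(A^{-1/2}\theta)$, \quad $A\leftarrow(dA+zz^\top)/(d+1)$
\EndWhile
\State \textbf{Return:} $A$
\end{algorithmic}
\end{algorithm}

\textbf{Prediction and correction.} Like ExtraFW, Alg.~\ref{alg.pc} moves using a predicted gradient $m_t$, and then corrects it to the true one $\ell_t$. The prediction errors $u_t=\ell_t-m_t$ are used to learn the geometry. Let
\begin{align*}
s_t^2=\sum_{\tau\le t}\omega(u_\tau)^2,\qquad U_t=\sum_{\tau\le t}u_\tau u_\tau^\top,\qquad\Gamma=\frac{40d^2}b,\qquad\beta=\frac{\Gamma^{1/4}}4,\qquad\sigma=d^{-2/3},
\end{align*}
and, omitting terms with $s_\tau=0$,
\begin{align*}
H_t=\beta\Big(\frac{s_t}\Gamma A^{-1}+\sum_{\tau\le t}\frac{u_\tau u_\tau^\top}{s_\tau}\Big),\qquad P_t=\sigma^2s_t^2A^{-1}+U_t.
\end{align*}
If $s_t=0$, then $u_1=\dots=u_t=0$ and both matrices vanish. Otherwise both are positive definite.

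Option (D) is optimistic mirror descent \cite{rs} in the metric $H_t$, with prox steps approximated as in CGS. The call $\FW_t(g)$ runs FW on $x\mapsto\ip gx+\frac12\|x-v_{t-1}\|_{H_{t-1}}^2$ and returns the first iterate $v$ with
\begin{align}\label{eq.gap}
\max_{x\in\X}\ip{g+H_{t-1}(v-v_{t-1})}{v-x}\le\beta s_{t-1}/t^2.
\end{align}
Option (R) averages perturbed subproblems, in the manner of follow-the-perturbed-leader \cite{kv,alst,sn}. If $P_{t-1}=0$, a single LMO call is used.

\begin{algorithm}[t]
\caption{Prediction-correction with extra subproblems}\label{alg.pc}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $A$ from Alg.~\ref{alg.round} with the test set of the chosen option, $v_0=x_0$, $S_0=0$
\For{$t=1,2,\dots$}
\State $m_t=t\nabla f(x_{t-1})$ \Comment{prediction}
\State (D) $\hat v_t=\FW_t(m_t)$
\State (R) $\hat v_t=$ average of $\LMO(S_{t-1}+m_t+\chi)$ over $t^2$ independent $\chi\sim{\cal N}(0,P_{t-1})$
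\State $x_t=(1-\frac2{t+1})x_{t-1}+\frac2{t+1}\hat v_t$; \textbf{return} $x_t$ if $t=k$
\State $\ell_t=t\nabla f(x_t)$, \quad $u_t=\ell_t-m_t$ \Comment{correction}
\State (D) $v_t=\FW_t(\ell_t)$ \qquad (R) $S_t=S_{t-1}+\ell_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Deterministic Acceleration}

Assumptions \ref{as.1} and \ref{as.2} are in force for the rest of this section. In the analysis we also complete iteration $k$, and write $V=\sum_{t\le k}\|u_t\|_{Q^{-1}}^2$. Note that $s_k\le D\sqrt V$. The first lemma shows that rounding controls the trace of the unknown $Q$.

\begin{lemma}\label{lem.round}
Alg.~\ref{alg.round} makes at most $d\log_2d$ updates and returns $A\succ0$ with $\tr(QA)\le D^2$. Under (D), $\|z\|_{A^{-1}}^2\le\Gamma$ for all $z\in\X-\X$. Under (R), the mean width $W=\E_{\chi\sim{\cal N}(0,I)}\,\omega(A^{-1/2}\chi)$ satisfies $\E W^2\le25d^2$.
\end{lemma}

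The trace bound enters through the potential of full-matrix AdaGrad \cite{dhs}; see \cite{cutkosky20} for related regret bounds.

\begin{lemma}\label{lem.pot}
For any $\lambda_1,\dots,\lambda_k>0$, we have $\sum_{t\le k}\lambda_t\,u_t^\top(\lambda_t^2A^{-1}+U_t)^{-1}u_t\le D\sqrt V$.
\end{lemma}

Smoothness then cancels the prediction errors. This is the known conversion of optimistic regret into acceleration \cite{cutkosky19,kavis,joulani}.

\begin{lemma}\label{lem.conv}
If $R_k:=\sum_{t\le k}\ip{\ell_t}{\hat v_t-x^*}\le\zeta\sqrt V+\xi$, then
\begin{align*}
f(x_k)-f(x^*)\le\frac{4L\zeta^2+LD^2/4+2\xi}{k(k+1)}.
\end{align*}
\end{lemma}

\begin{theorem}\label{thm.det}
Under Assumptions \ref{as.1} and \ref{as.2}, for any integer $1\le b\le d$, option (D) uses $k$ gradients and ${\cal O}(5^bd^2\ln d+k^3)$ subproblems, and guarantees
\begin{align*}
f(x_k)-f(x^*)={\cal O}\Big(\frac d{\sqrt b}\cdot\frac{LD^2}{k^2}\Big).
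\end{align*}
\end{theorem}

Let ${\cal E}(k,M,d)$ be the infimum, over deterministic norm-free methods with budgets $(k,M)$, of the worst-case value of $(f(\hat x)-f(x^*))/(LD^2)$ under Assumptions \ref{as.1} and \ref{as.2}. The two theorems meet as follows.

\begin{corollary}\label{cor}
Let $d$ exceed a universal constant, let $d^8\le M\le\exp(d^{2/3})$, and put $k_*=d/\sqrt{\ln M}$. Then ${\cal E}(k,M,d)=\Theta(1/k)$ for $1\le k\le k_*$, and ${\cal E}(k,M,d)={\cal O}(k_*/k^2)$ for $k_*\le k\le d$. Consequently,
\begin{align*}
\max_{1\le k\le d}k^2{\cal E}(k,M,d)=\Theta\Big(\frac d{\sqrt{\ln M}}\Big).
\end{align*}
\end{corollary}

\subsection{Randomized Acceleration}

The set in Section \ref{sec.lb} is built around the directions that the method will query. This is not possible when those directions are random, and the conclusion itself changes.

\begin{theorem}\label{thm.rand}
Under Assumptions \ref{as.1} and \ref{as.2}, option (R) uses $k$ gradients and ${\cal O}(d^2\ln d+k^3)$ subproblems, and guarantees
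\begin{align*}
\E f(x_k)-f(x^*)={\cal O}\Big(\frac{d^{2/3}LD^2}{k^2}\Big).
\end{align*}
\end{theorem}

For example, take $k=\lceil d^{3/4}\rceil$. Option (R) improves on the FW rate by a factor of order $d^{1/12}$ with ${\cal O}(d^{9/4})$ subproblems. By Theorem \ref{thm.lb}, a deterministic method needs $\exp(\Omega(\sqrt d))$ subproblems to improve on it by more than a universal constant.

\section{Conclusions}

When the Euclidean norm is not given, deterministic extra subproblems buy acceleration very slowly. For $d^8\le M\le\exp(d^{2/3})$, the rate $LD^2/k$ stays optimal until $k=\Theta(d/\sqrt{\ln M})$. With randomization, polynomially many subproblems move the onset to ${\cal O}(d^{2/3})$. We have not determined the onset for larger $M$, the exact deterministic rate past the onset, or whether the exponent $2/3$ is optimal for randomized methods.

\appendix

\section{Proofs for Section \ref{sec.lb}}

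\subsection{Proof of Lemma \ref{lem.call}}
Let $v$ minimize $\ip gx$ over $O\cap(C+\epsilon\B)$. The origin lies in $O$ and in the interior of $C+\epsilon\B$. The sum rule for normal cones therefore gives $-g=a'+a$, where $a'$ is normal to $O$ at $v$ and $a$ is normal to $C+\epsilon\B$ at $v$.

If $a=0$, take $B=\sqrt N\B$. Otherwise $\ip av=\max_{y\in C}\ip ay+\epsilon\|a\|$, and we take $B$ with radius $\rho=2N/\epsilon$ and center $v-\rho a/\|a\|$. Every $x$ as in (ii) satisfies
\begin{align*}
\Big\|x-v+\rho\frac a{\|a\|}\Big\|^2=\|x-v\|^2+2\rho\frac{\ip a{x-v}}{\|a\|}+\rho^2\le4N-2\rho\epsilon+\rho^2=\rho^2,
\end{align*}
which proves (ii).

In both cases $v\in B$ and $a$ is normal to $B$ at $v$. Hence $v$ minimizes $\ip gx$ over $O\cap B$. The midpoint of two distinct minimizers would be interior to each of the finitely many balls, which is impossible for $g\ne0$. This proves (i). \qed

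\subsection{Proof of Lemma \ref{lem.signs}}
The probability space is finite. Given the history before $q_j$ is drawn, every vector $c$ determined by that history satisfies
\begin{align}\label{eq.subg}
\E\exp\ip c{q_j}=\prod_{l=1}^n\cosh\frac{\ip c{e_l}}{\sqrt n}\le\exp\frac{\|c\|^2}{2n}.
\end{align}
Condition on a history that ends with the $i$th LMO call. This fixes $t$, $a_i$ and $w_i$.

For $j>t$ we have $\ip{a_i}{p_j-p_t}=\ip{\Pi_ta_i}{p_j-p_t}$. The first inequality in \eqref{eq.good} is thus trivial if $\Pi_ta_i=0$. Otherwise let $\bar a=\Pi_ta_i/\|\Pi_ta_i\|$ and $\lambda=rn/N$. By \eqref{eq.subg}, the sequence
\begin{align*}
\exp\Big(\lambda\ip{\bar a}{p_j-p_t}-\frac{(j-t)\lambda^2}{2n}\Big),\qquad j=t,\dots,N,
\end{align*}
is a nonnegative supermartingale starting at $1$. By the maximal inequality, the first part of \eqref{eq.good} fails with probability at most $\exp(-\lambda r+\frac{N\lambda^2}{2n})=\exp(-\frac{nr^2}{2N})=e^{-h}$.

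For the second part, let $Z_j=\sqrt n\ip{q_j}{w_i}/r$, which vanishes for $j\le t$. For $j>t$, let $\chi$ be an independent standard normal variable. Then \eqref{eq.subg} and $\|w_i\|\le r$ give, conditionally on the past,
\begin{align*}
\E e^{Z_j^2/4}=\E e^{\chi Z_j/\sqrt2}\le\E e^{\chi^2/4}=\sqrt2.
\end{align*}
By Markov's inequality, $\sum_jZ_j^2>2N+4h$ has probability at most $2^{N/2}e^{-N/2-h}\le e^{-h}$. By \eqref{eq.const}, this is exactly the event that the second part fails.

A union bound over at most $M$ calls bounds the total failure probability by $2Me^{-h}=\frac12$. \qed

\subsection{Proof of Lemma \ref{lem.valid}}
We first show that all $p_j$ and all answers lie in $O$. They all lie in $\sqrt N\B$. Fix a call $i$ and let $t=t(i)$.
\begin{itemize}
\item The answer $v_i$ and all later answers lie in $O_i\subseteq B_i$ by construction.
\item Earlier answers and $p_0,\dots,p_t$ lie in $C_i$, hence in $B_i$ by Lemma \ref{lem.call}(ii).
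\item For $j>t$, \eqref{eq.good} gives
\begin{align*}
\ip{a_i}{p_j}\le\ip{a_i}{p_t}+r\|\Pi_ta_i\|=\max_{y\in p_t+K_t}\ip{a_i}y\le\max_{y\in C_i}\ip{a_i}y,
\end{align*}
so $p_j\in B_i$, again by Lemma \ref{lem.call}(ii).
\end{itemize}

Next, \eqref{eq.F} and \eqref{eq.good} give $\|p_t+w_i\|_F\le\sqrt2+2\kappa$. Induction on \eqref{eq.w}, using $\|\cdot\|_F\le2\|\cdot\|$, yields
\begin{align*}
\|v_i\|_F\le\sqrt2+2\kappa+2i\epsilon\le\sqrt2+2\kappa+\tfrac14.
\end{align*}
Every $x$ among the $p_j$ and $v_i$ therefore satisfies
\begin{align*}
\|x\|_Q\le\sqrt{\mu/L}\,\big(\|x\|_F+\sqrt{\eta N}\big)\le\sqrt{\mu/L}\cdot2(1+\kappa)=D/2.
\end{align*}
All these points thus belong to $\X$. Since $v_i\in\X\subseteq O_i$, Lemma \ref{lem.call}(i) shows that $v_i$ is the unique minimizer of $\ip{g_i}x$ over $\X$.

The set $\X$ is a finite intersection of nondegenerate ellipsoids and has more than one point. It is therefore strictly convex with nonempty interior, and Assumption \ref{as.2} holds. Assumption \ref{as.1} follows from $0\preceq\mu F\preceq LQ$. Finally, $e$ is orthogonal to all $q_j$, so for every $x$,
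\begin{align*}
\|\nabla f(x)\|_{Q^{-1}}\ge\frac{\ip{\nabla f(x)}e}{\|e\|_Q}=\frac{\mu\gamma}{\sqrt{\mu\eta/L}}\ge G.
\end{align*}
This is Assumption \ref{as.3}. \qed

\subsection{Proof of Theorem \ref{thm.lb}}
All simulated answers are the true oracle answers for the instance of Lemma \ref{lem.valid}. The method is deterministic, so on this instance it returns $\hat x=y_N$, and $y_N\in\X\subseteq\sqrt N\B$.

Since $\ip{q_N}{y_N}=0$, the $N$ numbers that are squared in \eqref{eq.f} sum to $1$ at $y_N$. Their squares sum to at least $1/N$. As $p_N\in\X$ and $f(p_N)=0$,
\begin{align*}
f(\hat x)-f(x^*)\ge\mu\Big(\frac1{2N}-\gamma\sqrt N\Big)=\frac{LD^2}{64N(1+\kappa)^2}\ge\frac{LD^2}{128N(1+\kappa^2)}.
\end{align*}
From $n\ge d/2$ and $N\le2k$ we get $\kappa^2=4Nh(N+2h)/n^2\le64kh(k+h)/d^2$, which proves the bound.

For the last claim, let $k\ge d^{2/3}$ and $h\le d^2/(128k^2)$. Then $h\le k$, and $64kh(k+h)\le128k^2h\le d^2$. Note also that $d\ge8\sqrt{kh(k+h)}$ implies $d\ge4(k+1)$, because $h>1$. \qed

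\section{Proof of Theorem \ref{thm.det} and Corollary \ref{cor}}

\subsection{Proof of Lemma \ref{lem.round}}
The matrix $A$ always lies in $\conv\{zz^\top:z\in\X-\X\}$, so $\tr(QA)\le D^2$.

Because $\X$ has nonempty interior, we can rescale the $c_i$ so that $\omega(c_i)=1$. Let $C=[c_1,\dots,c_d]$. The matrix $(\ip{c_i}{z_j})_{i,j}$ is triangular with unit diagonal, so initially $\det(C^\top AC)=d^{-d}$ and $A\succ0$. At all times the diagonal entries of $C^\top AC$ are at most $1$, so $\det(C^\top AC)\le1$ by Hadamard's inequality. In an update, $\|z\|_{A^{-1}}\ge\ip\theta{A^{-1/2}z}>\sqrt{5d}$. The determinant is then multiplied by
\begin{align*}
\Big(\frac d{d+1}\Big)^d\Big(1+\frac{\|z\|_{A^{-1}}^2}d\Big)>\frac6{\exp(1)}>2.
\end{align*}
Hence there are at most $d\log_2d$ updates.

\textit{Test set (D).} At termination, $\ip\theta{A^{-1/2}z}\le\sqrt{5d}$ for all $\theta\in{\cal T}$ and $z\in\X-\X$. By the net property, each block of $A^{-1/2}z$ has norm at most $2\sqrt{5d}$. Thus $\|z\|_{A^{-1}}^2\le20d\lceil d/b\rceil\le\Gamma$.

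\textit{Test set (R).} Consider the current $A$ in some round. Let $\psi(\cdot)=\omega(A^{-1/2}\cdot)$, which is a norm, and let $W_A=\E\psi(\chi)$ for $\chi\sim{\cal N}(0,I)$. If $\Lambda$ is the Lipschitz constant of $\psi$, then $\psi(\chi)\ge|\ip y\chi|$ for some fixed $y$ with $\|y\|=\Lambda$. Hence $\Lambda^2\le\frac\pi2W_A^2$. The Gaussian Poincar\'e inequality bounds the variance of $\psi(\chi)$ by $\Lambda^2$. Since $\theta=\chi/\|\chi\|$ is uniform and independent of $\|\chi\|$,
\begin{align*}
\E\psi(\theta)\ge\frac{W_A}{\sqrt d},\qquad\E\psi(\theta)^2\le\Big(1+\frac\pi2\Big)\frac{W_A^2}d.
\end{align*}
By the Paley--Zygmund inequality, $\psi(\theta)>W_A/(2\sqrt d)$ with probability at least $\frac1{4(1+\pi/2)}>\frac1{11}$. A round with $W_A>2\sqrt5\,d$ is therefore the last one with probability at most $(10/11)^{33\ln d}\le d^{-3}$.

There are at most $d\log_2d+1\le d^2$ rounds, so $W>2\sqrt5\,d$ has probability at most $1/d$. The coordinate tests always ensure $W\le d\sqrt{5d}$, by the triangle inequality. It follows that $\E W^2\le20d^2+5d^2$. \qed

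\subsection{Proof of Lemma \ref{lem.pot}}
Put $\tilde u_t=A^{1/2}u_t$, $\tilde U_t=\sum_{\tau\le t}\tilde u_\tau\tilde u_\tau^\top$ and $\tilde Q=A^{1/2}QA^{1/2}$. The sum in the lemma equals
\begin{align*}
\sum_t\lambda_t\tilde u_t^\top(\lambda_t^2I+\tilde U_t)^{-1}\tilde u_t
\stackrel{(a)}\le\frac12\sum_t\tilde u_t^\top(\tilde U_t^{1/2})^\dagger\tilde u_t
\stackrel{(b)}\le\tr\tilde U_k^{1/2}
\stackrel{(c)}\le\sqrt{\tr\tilde Q\cdot\tr(\tilde Q^{-1}\tilde U_k)}.
\end{align*}
Here (a) applies $\frac\lambda{\lambda^2+y}\le\frac1{2\sqrt y}$ to the positive eigenvalues $y$ of $\tilde U_t$, whose range contains $\tilde u_t$. Inequality (b) holds for any sequence of vectors \cite[Lemma 10]{dhs}. Inequality (c) is Cauchy--Schwarz for the trace inner product. To finish, use $\tr\tilde Q\le D^2$ and $\tr(\tilde Q^{-1}\tilde U_k)=V$. \qed

\subsection{Proof of Lemma \ref{lem.conv}}
Let $\alpha_t=t(t+1)/2$, so that $t(\hat v_t-x_t)=\alpha_{t-1}(x_t-x_{t-1})$. Under Assumption \ref{as.1}, \cite[Theorem 2.1.5]{nesterov} gives
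\begin{align*}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|_{Q^{-1}}^2.
\end{align*}
Therefore
\begin{align*}
\ip{\ell_t}{\hat v_t-x^*}&=t\ip{\nabla f(x_t)}{x_t-x^*}+\alpha_{t-1}\ip{\nabla f(x_t)}{x_t-x_{t-1}}\\
&\ge\alpha_t\big[f(x_t)-f(x^*)\big]-\alpha_{t-1}\big[f(x_{t-1})-f(x^*)\big]+\frac{\alpha_{t-1}}{2Lt^2}\|u_t\|_{Q^{-1}}^2.
\end{align*}
We have $\alpha_{t-1}/t^2\ge\frac14$ for $t\ge2$, and $\|u_1\|_{Q^{-1}}\le LD$. Summing over $t$,
\begin{align*}
\alpha_k\big[f(x_k)-f(x^*)\big]\le\zeta\sqrt V+\xi-\frac V{8L}+\frac{LD^2}8\le2L\zeta^2+\xi+\frac{LD^2}8.
\end{align*}
Dividing by $\alpha_k$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm.det}}
Note that $\omega(u_t)^2=s_t^2-s_{t-1}^2\le2s_t(s_t-s_{t-1})$. With Lemma \ref{lem.round}, this shows that for all $z\in\X-\X$,
\begin{align}\label{eq.H}
0\le z^\top(H_t-H_{t-1})z\le3\beta(s_t-s_{t-1}),\qquad\text{and hence}\qquad\|z\|_{H_t}^2\le3\beta s_t.
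\end{align}

\textit{Number of subproblems.} For a convex quadratic with Hessian $H$, some iterate among the first $K\ge2$ of FW has duality gap at most $\frac{27}{4(K+2)}\max_{z\in\X-\X}\|z\|_H^2$ \cite[Theorem 2]{jaggi}. By \eqref{eq.H}, condition \eqref{eq.gap} is reached after ${\cal O}(t^2)$ LMO calls. Rounding takes ${\cal O}(5^bd^2\ln d)$ calls, which gives the stated total.

\textit{Error.} By \eqref{eq.gap}, the point $v=\FW_t(g)$ satisfies, for all $x\in\X$,
\begin{align*}
\ip g{v-x}\le\frac{\beta s_{t-1}}{t^2}+\frac12\Big(\|x-v_{t-1}\|_{H_{t-1}}^2-\|x-v\|_{H_{t-1}}^2-\|v-v_{t-1}\|_{H_{t-1}}^2\Big).
\end{align*}
Apply this with $(g,v,x)=(m_t,\hat v_t,v_t)$ and with $(\ell_t,v_t,x^*)$, and add. Writing $\Delta_t=\hat v_t-v_t$, we obtain
\begin{align*}
\ip{\ell_t}{\hat v_t-x^*}\le\frac{2\beta s_k}{t^2}+\frac12\Big(\|x^*-v_{t-1}\|_{H_{t-1}}^2-\|x^*-v_t\|_{H_{t-1}}^2\Big)+\Big(\ip{u_t}{\Delta_t}-\frac12\|\Delta_t\|_{H_{t-1}}^2\Big).
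\end{align*}
The first terms sum to at most $4\beta s_k$. By $H_0=0$ and \eqref{eq.H}, the second terms sum to at most $\frac32\beta s_k$. The third term vanishes if $s_t=0$. Otherwise, by \eqref{eq.H} and Young's inequality, it is at most $\frac12u_t^\top H_t^{-1}u_t+\frac32\beta(s_t-s_{t-1})$.

Since $s_\tau\le s_t$ for $\tau\le t$, we have $H_t\succeq\frac\beta{s_t}(\lambda_t^2A^{-1}+U_t)$ with $\lambda_t=s_t/\sqrt\Gamma$. Lemma \ref{lem.pot} then bounds the sum of the terms $u_t^\top H_t^{-1}u_t$ by $\frac{\sqrt\Gamma}\beta D\sqrt V$. Altogether,
\begin{align*}
R_k\le7\beta s_k+\frac{\sqrt\Gamma}{2\beta}D\sqrt V\le4\Gamma^{1/4}D\sqrt V.
\end{align*}
Lemma \ref{lem.conv} gives $f(x_k)-f(x^*)\le(64\sqrt\Gamma+\frac14)LD^2/k^2$, as claimed. \qed

\subsection{Proof of Corollary \ref{cor}}
Let $k\le k_*$. For large $d$ we have $\ln M\ge64$, so $4(k+1)\le8k_*\le d$. Also $k_*\ge d^{2/3}$, so $h\le2\ln M\le2k_*$. Hence $kh(k+h)\le6k_*^2\ln M=6d^2$, and Theorem \ref{thm.lb} gives ${\cal E}=\Omega(1/k)$. FW gives the matching upper bound.

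For $k\le d$, use Theorem \ref{thm.det} with $b=\lfloor\frac14\ln M\rfloor$. Since $5^b\le M^{0.41}$ and $d^3\le M^{3/8}$, the number of subproblems is ${\cal O}(M^{0.8})$, which is at most $M$ for large $d$. Thus ${\cal E}={\cal O}(k_*/k^2)$. The last claim follows from this bound and the lower bound at $k=\lfloor k_*\rfloor$. \qed

\section{Proof of Theorem \ref{thm.rand}}

Rounding takes ${\cal O}(d^2\ln d)$ subproblems, and iteration $t$ takes at most $t^2+2$. It remains to bound the error.

For $P=0$ or $P\succ0$, and $\chi\sim{\cal N}(0,P)$, define
\begin{align*}
\phi_P(S)=\E\min_{x\in\X}\ip{S+\chi}x,\qquad v_P(S)=\E\,\LMO(S+\chi).
\end{align*}
For $P\succ0$ the minimizer is almost surely unique. For $P=0$ any choice of minimizer will do below. The function $\phi_P$ is concave and $v_P(S)$ is a supergradient at $S$.

\begin{lemma}\label{lem.stab}
Let $u\neq0$, and let $\nu=\|u\|_{P^{-1}}$, with $\nu=\infty$ if $P=0$. For all $S$ and all $\lambda\ne0$,
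\begin{align*}
\phi_P(S)+\lambda\ip u{v_P(S)}-\phi_P(S+\lambda u)\le|\lambda|\,\omega(u)\min\{1,|\lambda|\nu\}.
\end{align*}
\end{lemma}
\begin{proof}
By the supergradient inequality at $S+\lambda u$, the left side is at most $\lambda\ip u{v_P(S)-v_P(S+\lambda u)}$. The function $\ip u{\LMO(\cdot)}$ takes values in an interval of length $\omega(u)$. By Pinsker's inequality, the total variation distance between ${\cal N}(S,P)$ and ${\cal N}(S+\lambda u,P)$ is at most $\min\{1,|\lambda|\nu\}$. The claim follows.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm.rand}.}
Write $\phi_t=\phi_{P_t}$. Let $\bar v_t=v_{P_{t-1}}(S_{t-1}+m_t)$, which is the conditional mean of $\hat v_t$ given the past. Put $b_t=\omega(u_t)\min\{1,\|u_t\|_{P_{t-1}^{-1}}\}$, with the convention of Lemma \ref{lem.stab}, and $b_t=0$ if $u_t=0$. The bounds up to \eqref{eq.meanreg} hold for every realization.

The supergradient inequality at $S_{t-1}+m_t$, and Lemma \ref{lem.stab} with $\lambda=1$, give respectively
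\begin{align*}
\ip{m_t}{\bar v_t}&\le\phi_{t-1}(S_{t-1}+m_t)-\phi_{t-1}(S_{t-1}),\\
\ip{u_t}{\bar v_t}&\le\phi_{t-1}(S_t)-\phi_{t-1}(S_{t-1}+m_t)+b_t.
\end{align*}

We pass from $P_{t-1}$ to $P_t$ through $P'=P_{t-1}+u_tu_t^\top$, with $\phi_{P'}$ defined by the same formula. Averaging Lemma \ref{lem.stab} over $\lambda\sim{\cal N}(0,1)$ gives $\phi_{t-1}(S_t)\le\phi_{P'}(S_t)+b_t$. Gaussians with covariances $P'$ and $P_t$ can be coupled so that their difference is $c=\sigma(s_t-s_{t-1})A^{-1/2}\chi$ with $\chi\sim{\cal N}(0,I)$. Adding $c$ to a linear objective changes its minimum over $\X$ by at least $\ip c{x_0}-\omega(c)$. Taking expectations, $\phi_{P'}(S_t)\le\phi_t(S_t)+\sigma(s_t-s_{t-1})W$. Combining the four inequalities,
\begin{align*}
\ip{\ell_t}{\bar v_t}\le\phi_t(S_t)-\phi_{t-1}(S_{t-1})+2b_t+\sigma W(s_t-s_{t-1}).
\end{align*}
Since $\phi_0(0)=0$ and $\phi_k(S_k)\le\ip{S_k}{x^*}$, summation gives
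\begin{align}\label{eq.sumb}
\sum_t\ip{\ell_t}{\bar v_t-x^*}\le\sigma Ws_k+2\sum_tb_t.
\end{align}

We now bound $\sum_tb_t$. If $s_t>2s_{t-1}$, then $b_t\le s_t\le2(s_t-s_{t-1})$, so such steps contribute at most $2s_k$. For the other steps with $s_t>0$, put $\lambda_t=\sigma s_t/2$. Then $P_{t-1}\succeq\lambda_t^2A^{-1}+U_{t-1}$. The Sherman--Morrison formula and $\min\{1,y\}\le\frac{2y}{1+y}$ give
\begin{align*}
b_t^2\le2\,\omega(u_t)^2\,u_t^\top(\lambda_t^2A^{-1}+U_t)^{-1}u_t.
\end{align*}
Over these steps, $\sum_t2\omega(u_t)^2/\lambda_t\le8s_k/\sigma$. By Cauchy--Schwarz and Lemma \ref{lem.pot}, they contribute at most $(8s_k/\sigma)^{1/2}(D\sqrt V)^{1/2}$. Using $s_k\le D\sqrt V$ in \eqref{eq.sumb},
\begin{align}\label{eq.meanreg}
\sum_t\ip{\ell_t}{\bar v_t-x^*}\le\big(\sigma W+4+6\sigma^{-1/2}\big)D\sqrt V.
\end{align}

Finally we account for sampling. Let
\begin{align*}
\xi=\sum_t\ip{m_t}{\hat v_t-\bar v_t},\qquad Y^2=\sum_t\|\hat v_t-\bar v_t\|_Q^2.
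\end{align*}
The vector $m_t$ is bounded and is fixed before $\hat v_t$ is sampled, so $\E\xi=0$. Each $\hat v_t$ either equals $\bar v_t$ or averages $t^2$ conditionally independent points of $\X$ with mean $\bar v_t$. Hence $\E Y^2\le\sum_tD^2/t^2\le2D^2$. By Cauchy--Schwarz, $\sum_t\ip{u_t}{\hat v_t-\bar v_t}\le Y\sqrt V$. Together with \eqref{eq.meanreg}, this shows that $R_k\le\zeta\sqrt V+\xi$ for
\begin{align*}
\zeta=\big(\sigma W+4+6\sigma^{-1/2}\big)D+Y.
\end{align*}
Since $\sigma=d^{-2/3}$ and $\E W^2\le25d^2$, we have $(\E\zeta^2)^{1/2}\le17d^{1/3}D$. Applying Lemma \ref{lem.conv} to each realization and taking expectations completes the proof. \qed

\end{document}
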